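\documentclass[11pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bmin}{\beta^*_{min}}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of selection consistency of a Lasso-based procedure for misspecified binary models with random regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-step procedure which ranks random predictors of a binary response by their Lasso coefficients and then cuts the ranking by the Generalized Information Criterion (GIC). Kubkowski and Mielniczuk proved that, for a convex Lipschitz loss, it consistently recovers the support of the risk minimizer, even if the model is misspecified and high-dimensional. We give a short, self-contained proof of their theorem. Its only probabilistic ingredient is a bound on the mean of a single one-sided supremum, which we prove directly. Overfitted and underfitted models are excluded together, on one event, by using convexity at a radius matched to the GIC penalty. The proof needs slightly weaker assumptions than the original one and gives smaller constants.
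\end{abstract}

\section{Introduction}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be iid observations in $\RR^{p_n}\times\{0,1\}$, whose distribution may change with $n$. The coordinates of $X_i$ may be arbitrarily dependent, but each is subgaussian:
\begin{equation}\label{subg}
E\exp(tX_{ij})\le \exp(t^2s_n^2/2)\quad (t\in\RR),\qquad \limsup_n s_n<\infty .
\end{equation}
A loss $\rho\colon\RR\times\{0,1\}\to\RR$ determines the risk and the empirical risk
\[
R(b)=E\rho(b^TX_1,Y_1),\qquad R_n(b)=\frac1n\sum_{i=1}^n\rho(b^TX_i,Y_i).
\]
We suppose that $R$ has a unique minimizer $\beta^*$ and put
\[
s^*=\supp\beta^*,\qquad \bmin=\min_{j\in s^*}|\beta_j^*|.
\]
The loss need not be related to the conditional law of $Y_1$ given $X_1$, so misspecification is allowed. The Screening and Selection (SS) procedure estimates $s^*$ in two steps. First it orders the predictors by the absolute values of the coordinates of a Lasso estimator
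\begin{equation}\label{lasso}
\hat\beta_L\in\operatorname*{arg\,min}_{b\in\RR^{p_n}}\{R_n(b)+\lambda\|b\|_1\},\qquad \lambda>0.
\end{equation}
Then it minimizes GIC over the initial segments of this ordering.

The procedure descends from the SOS algorithm of \citet{PM15} for linear models. Its selection consistency in the above setting is the main result of \citet[Corollary 4]{KM19}. We refer to that paper as KM and use the numbering of its arXiv version. The proof in KM passes through three lemmas, three theorems and three corollaries. Three different suprema are bounded by means of symmetrization and the contraction inequality of \citet{LT91}. The Lasso is treated through a basic inequality at an intermediate point, in the manner of \citet{vdG08}. Supersets and subsets of $s^*$ get separate theorems, a customary division in the study of GIC (cf.\ \citealp{FT13}). The closest later result known to us is Theorem 4 of \citet{P22}. It gives an exponential bound for SS under different assumptions, starting from tail bounds for suprema over $l_1$ and $l_2$ balls, whose verification also uses concentration inequalities. We do not reprove that bound.

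Our objective is a shorter proof of the full result of KM. It uses one supremum and quotes nothing from empirical process theory. The main simplification concerns GIC. We take the sphere around $\beta^*$ on which $n$ times the excess risk is at least twice the penalty for one predictor, and we allow the random error to use up half of this. Inside the sphere no active predictor can be omitted, and the fit cannot improve enough to pay for an additional one. Outside it, the linear growth given by convexity outweighs the penalty saved on all omitted predictors. The Lasso step reduces to the inequality $2x^2-2x+1\ge 1/2$.

Several ingredients are borrowed. Passing from a sphere to its exterior by convexity is a classical device, see \citet[Lemma 2]{HP93}. For penalized estimators it is used, with a similar division of the sphere into two parts, by \citet[Theorem 3.2]{LM18}. The inequality in Lemma \ref{lem} is also standard. We prove it by the term-by-term replacement which \citet{MZ03} used for the contraction inequality (see also \citealp{M16}). Our modification is to use an independent copy of the maximizer, much as in stability arguments \citep{BE02}, which makes a separate symmetrization step unnecessary.

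Section 2 lists the assumptions and proves Lemma \ref{lem}. Sections 3 and 4 deal with the Lasso and with GIC, and Section 5 deduces selection consistency (Theorem \ref{th_main}). Theorem 1 of KM is recovered in Section 3. The Appendix, on which the main proof does not depend, recovers their Theorems 2 and 3.

\section{Definitions and an auxiliary result}
Throughout, (\ref{subg}) holds and $\rho(\cdot,y)$ is convex and Lipschitz with constant $L$ for $y=0,1$. We write $u_w$ for the restriction of a vector $u$ to $w\subseteq\{1,\ldots,p_n\}$, and we centre both risks at $\beta^*$:
\[
W(u)=R(\beta^*+u)-R(\beta^*)\ge 0,\qquad W_n(u)=R_n(\beta^*+u)-R_n(\beta^*).
\]
For $\varepsilon\ge0$ and a non-negative definite matrix $H$ let
\[
\mathcal{C}_\varepsilon=\{u\colon \|u_{s^{*c}}\|_1\le(3+\varepsilon)\|u_{s^*}\|_1\},\qquad
\kappa_H(\varepsilon)=\inf_{u\in\mathcal{C}_\varepsilon\setminus\{0\}}\frac{u^THu}{u^Tu}.
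\]
If $s^*=\emptyset$, we set $\bmin=\kappa_H(\varepsilon)=1$. The two margin conditions of KM are:
\begin{itemize}[leftmargin=4.5em]
\item[(MC)] $W(u)\ge\frac{\vartheta}{2}u^THu$ whenever $u\in\mathcal{C}_\varepsilon$ and $\|u\|_1\le\delta$;
\item[$C_\epsilon(w)$:] $W(u)\ge\theta\|u\|_2^2$ whenever $\supp(\beta^*+u)\subseteq w$ and $\|u\|_2\le\epsilon$.
\end{itemize}
The constants $L,\vartheta,\varepsilon,\delta,\theta,\epsilon$ are positive, and in asymptotic statements they do not depend on $n$. For a penalty $a_n>0$ the criterion is
\[
GIC(w)=\inf_{b\colon \supp b\subseteq w}nR_n(b)+a_n|w|.
\]

Convexity is used only through the following fact: if $F$ is convex and $F(0)=0$, then
\begin{equation}\label{ray}
F(tu)\ge tF(u)\quad\text{for } t\ge1.
\end{equation}
The random error is measured by $S(r)$, and its scale by $\eta_n$, where
\[
S(r)=\max_{\|u\|_1\le r}\{W(u)-W_n(u)\}\ge0,\qquad \eta_n=4Ls_n\sqrt{\frac{\log(p_n\vee2)}{n}}.
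\]

\begin{lemma}\label{lem}
For $r>0$ we have $ES(r)\le r\eta_n$. Consequently, $P(S(r)\ge z)\le r\eta_n/z$ for $z>0$.
\end{lemma}

\begin{proof}
Let $f_i(u)=\rho(X_i^T(\beta^*+u),Y_i)-\rho(X_i^T\beta^*,Y_i)$, so that $Ef_i(u)=W(u)$ and $\sum_if_i=nW_n$. Let $\xi_1,\ldots,\xi_n$ be independent uniform signs, independent of the data, and let $Z=\sum_i\xi_iX_i$.

Fix a finite set $T\subset\RR^{p_n}$ and a function $A\colon T\to\RR$. Let $U$ be the first maximizer of $A+W-f_i$ in some enumeration of $T$. Let $V$ have the law of $U$ and be independent of $(X_i,Y_i)$. Then $EA(U)=EA(V)$ and $EW(U)=EW(V)=Ef_i(V)$, whence
\begin{align*}
E\max_{u\in T}\{A(u)+W(u)-f_i(u)\}
&=E\{\tfrac12A(U)+\tfrac12A(V)+f_i(V)-f_i(U)\}\\
&\le\tfrac12E\{A(U)+A(V)+2L|X_i^TU-X_i^TV|\}\\
&\le E\max_{u\in T}\{A(u)+2L\xi_iX_i^Tu\}.
\end{align*}
For the last step, when $\xi_i=1$ take as $u$ whichever of $U,V$ has the larger value of $X_i^Tu$, and when $\xi_i=-1$ take the other one.

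Apply this for $i=1,\ldots,n$ in turn, conditionally on all variables with index other than $i$, with $A(u)=2L\sum_{l<i}\xi_lX_l^Tu+\sum_{l>i}(W(u)-f_l(u))$. The result is
\begin{equation}\label{comparison}
nE\max_{u\in T}\{W(u)-W_n(u)\}\le 2L\,E\max_{u\in T}Z^Tu .
\end{equation}
By continuity and monotone convergence, (\ref{comparison}) extends to compact $T$. In particular, $nES(r)\le2LrE\|Z\|_\infty$. Finally, for $t>0$, Jensen's inequality and (\ref{subg}) give
\[
e^{tE\|Z\|_\infty}\le\sum_{j=1}^{p_n}E(e^{tZ_j}+e^{-tZ_j})\le2p_ne^{nt^2s_n^2/2}.
\]
Taking logarithms and optimizing $t$ yields $E\|Z\|_\infty\le s_n\sqrt{2n\log(2p_n)}\le2s_n\sqrt{n\log(p_n\vee2)}$. The tail bound is Markov's inequality.
\end{proof}

\section{Accuracy of Lasso for a convex Lipschitz loss}
Theorem \ref{th_lasso} locates the Lasso by showing that its objective is larger on an $l_1$ sphere around $\beta^*$ than at the centre.

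\begin{theorem}\label{th_lasso}
Assume (MC), and let $r\in(0,\delta]$ satisfy $4|s^*|\lambda\le\vartheta\kappa_H(\varepsilon)r$. With probability at least $1-2\eta_n/\lambda$, every solution of (\ref{lasso}) satisfies
\[
\|\hat\beta_L-\beta^*\|_1<r .
\]
\end{theorem}

\begin{proof}
The vector $\hat\beta_L-\beta^*$ minimizes the convex function
\[
F(u)=W_n(u)+\lambda(\|\beta^*+u\|_1-\|\beta^*\|_1),
\]
and $F(0)=0$. Let $\|u\|_1=r$ and $x=\|u_{s^*}\|_1/r$. We have
\begin{equation}\label{sphere}
F(u)+S(r)\ \ge\ W(u)+\lambda r(1-2x)\ \ge\ \lambda r/2 .
\end{equation}
The first inequality holds because $\|\beta^*+u\|_1-\|\beta^*\|_1\ge\|u_{s^{*c}}\|_1-\|u_{s^*}\|_1$. The second is clear for $x\le1/4$. For $x>1/4$ we have $u\in\mathcal{C}_0\subseteq\mathcal{C}_\varepsilon$ and $\|u\|_2^2\ge x^2r^2/|s^*|$. Then (MC) gives $W(u)\ge2\lambda rx^2$, and we use $2x^2-2x+1\ge1/2$.

By Lemma \ref{lem}, $S(r)<\lambda r/2$ with probability at least $1-2\eta_n/\lambda$. On this event $F$ is positive on the sphere $\|u\|_1=r$ by (\ref{sphere}), and outside it by (\ref{ray}). Hence its minimum is attained, and only inside the sphere.
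\end{proof}

\begin{remark}
Theorem 1 of KM assumes $(4+\varepsilon)|s^*|\lambda\le\vartheta\kappa_H(\varepsilon)r$ for $r=\min\{\bmin/2,\delta\}$, and bounds $P(\|\hat\beta_L-\beta^*\|_1>\bmin/2)$ by $(4+16/\varepsilon)\eta_n/\lambda$. It is therefore contained in Theorem \ref{th_lasso}.
\end{remark}

\section{GIC consistency for a convex Lipschitz loss}
Theorem \ref{th_gic} compares $s^*$ with all small models at once, whether they contain $s^*$ or not. Thus it also applies to families of models chosen from the data.

\begin{theorem}\label{th_gic}
Let $k_n$ be a positive integer and let $C_\epsilon(w)$ hold for all $w$ with $|w|\le k_n$. Assume that $2a_n\le\theta n\epsilon^2$ and $2a_n|s^*|\le\theta n(\bmin)^2$. With probability at least $1-\eta_n\sqrt{2nk_n/(\theta a_n)}$,
\[
GIC(w)>GIC(s^*)\quad\text{for all } w\ne s^* \text{ with } |w\cup s^*|\le k_n .
\]
\end{theorem}

\begin{proof}
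Define $r>0$ by $n\theta r^2=2a_n$, so that $r\le\epsilon$ and $|s^*|r^2\le(\bmin)^2$. By Lemma \ref{lem}, with at least the stated probability
\[
g:=a_n-nS(\sqrt{k_n}\,r)>0 .
\]
On this event take $w$ as in the statement and any $b$ supported in $w$. Put $u=b-\beta^*$, $t=\|u\|_2/r$ and $m=|s^*\setminus w|$. As $u$ is supported in $w\cup s^*$, we have $\|u\|_1\le t\sqrt{k_n}\,r$. Moreover $t\ge m$, because $\|u\|_2^2\ge m(\bmin)^2\ge m^2r^2$.

If $t<1$, then $m=0$, so $|w|\ge|s^*|+1$, while $W(u)\ge0$ gives $nW_n(u)\ge g-a_n$. If $t\ge1$, then (\ref{ray}) and $C_\epsilon(w\cup s^*)$ give
\[
nW_n(u)\ge tnW_n(u/t)\ge t\{n\theta r^2-nS(\sqrt{k_n}\,r)\}=t(g+a_n)\ge g+a_nm .
\]
In both cases $nW_n(u)\ge g+a_n(|s^*|-|w|)$. Taking the infimum over $b$, we get
\[
GIC(w)\ge nR_n(\beta^*)+a_n|s^*|+g\ge GIC(s^*)+g. \qedhere
\]
\end{proof}

\section{Selection consistency of the SS procedure}
We now join the two steps. In full, the procedure is:
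\begin{enumerate}
\item Compute $\hat\beta_L$ from (\ref{lasso}).
\item List $\hat s_L=\supp\hat\beta_L$ as $j_1,\ldots,j_k$ in non-increasing order of $|\hat\beta_{L,j}|$, breaking ties arbitrarily.
\item Return a minimizer $\hat s^*$ of GIC over $\mathcal{M}_{SS}=\{\emptyset,\{j_1\},\ldots,\{j_1,\ldots,j_k\}\}$.
\end{enumerate}

\begin{theorem}\label{th_main}
Let $k_n$ be a sequence of positive integers. Assume (MC), $C_\epsilon(w)$ for all $w$ with $|w|\le k_n$, and
\begin{enumerate}[label=(\roman*)]
\item $P(|\hat s_L|\le k_n)\to1$,
\item $\liminf_n\kappa_H(\varepsilon)>0$,
\item $\log(p_n\vee2)=o(n\lambda^2)$ and $k_n\log(p_n\vee2)=o(a_n)$,
\item $|s^*|\lambda=o(\min\{\bmin,1\})$ and $a_n(|s^*|\vee1)=o(n\min\{\bmin,1\}^2)$.
\end{enumerate}
Then $P(\hat s^*=s^*)\to1$.
\end{theorem}

\begin{proof}
By (ii) and (iv), for large $n$ we may apply Theorem \ref{th_lasso} with $r=\min\{\bmin/2,\delta\}$, as well as Theorem \ref{th_gic}. Suppose that both conclusions hold and that $|\hat s_L|\le k_n$. The first conclusion gives
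\[
s^*=\{j\colon|\hat\beta_{L,j}|>\bmin/2\}\in\mathcal{M}_{SS}.
\]
Every $w\in\mathcal{M}_{SS}$ then satisfies $w\cup s^*\subseteq\hat s_L$, so the second gives $\hat s^*=s^*$. Therefore
\[
P(\hat s^*\ne s^*)\le P(|\hat s_L|>k_n)+8Ls_n\sqrt{\frac{\log(p_n\vee2)}{n\lambda^2}}
+4Ls_n\sqrt{\frac{2k_n\log(p_n\vee2)}{\theta a_n}},
\]
which tends to $0$ by (i), (iii) and (\ref{subg}).
\end{proof}

\begin{remark}
Theorem \ref{th_main} contains Corollary 4 of KM. Condition (i) is their requirement on the sizes of the models in $\mathcal{M}_{SS}$. They assume in addition that $|s^*|\le k_n$ and $k_n\log p_n=o(n)$, and they impose (iv) with $k_n$ in place of $|s^*|$. As in their proofs, we normalize $R_n$ by $1/n$ and read $\log p_n$ as $\log(p_n\vee2)$.
\end{remark}

\begin{remark}
In the semiparametric model $P(Y_1=1|X_1=x)=q(\beta^Tx)$, the linear regressions condition yields $\beta^*=c\beta$ for a scalar $c$ \citep{LD89}. If $c\neq0$, then $s^*=\supp\beta$, so the procedure recovers the support of $\beta$, as in Corollary 5 of KM.
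\end{remark}

\section{Appendix}
The separate bounds of KM for supersets and subsets of $s^*$ were not needed above. For completeness we derive them under their original assumptions.

\medskip\noindent\emph{Supersets (Theorem 2 of KM).} Let $C_\epsilon(w)$ hold for all $w$ with $|w|\le k_n$, and let $0<r<\epsilon$. Then
\[
P\big(\exists\, w\supsetneq s^*,\ |w|\le k_n\colon GIC(w)\le GIC(s^*)\big)
\le\eta_n\sqrt{k_n}\max\Big\{\frac{rn}{a_n},\frac1{\theta r}\Big\}.
\]
The bound in KM is $2\eta_n\sqrt{k_n}\,(rn/a_n+4/(\theta r))$.

\begin{proof}
Put $S=S(\sqrt{k_n}\,r)$. By Lemma \ref{lem} it suffices to consider the event $S<\min\{a_n/n,\theta r^2\}$. For $u$ supported in $w$ we have $W_n(u)\ge-S$ if $\|u\|_2\le r$. Otherwise $W_n(u)\ge\theta r^2-S>0$ by (\ref{ray}). Thus $GIC(w)-GIC(s^*)\ge a_n-nS>0$.
\end{proof}

\noindent\emph{Subsets (Theorem 3 of KM).} Let $C_\epsilon(s^*)$ hold, put $r=\min\{\epsilon,\bmin\}$ and assume $8a_n|s^*|\le\theta nr^2$. Then
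\[
P\big(\exists\, w\subsetneq s^*\colon GIC(w)\le GIC(s^*)\big)\le\frac{4Ls_n\sqrt{|s^*|}}{\theta r\sqrt n}.
\]
The bound in KM has $32$ in place of $4$.

\begin{proof}
Let $T=\{u\colon\supp u\subseteq s^*,\ \|u\|_2\le r\}$ and $S=\max_T(W-W_n)\ge0$. Since $EZ_j^2=nEX_{1j}^2\le ns_n^2$, inequality (\ref{comparison}) gives $ES\le2Lrs_n\sqrt{|s^*|/n}$. By Markov's inequality it suffices to consider the event $S<\theta r^2/2$. If $b$ is supported in $w\subsetneq s^*$, then $\|b-\beta^*\|_2\ge r$, and (\ref{ray}) gives $W_n(b-\beta^*)\ge\theta r^2/2$. Thus $GIC(w)-GIC(s^*)\ge n\theta r^2/2-a_n|s^*|>0$.
\end{proof}

\end{document}
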